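# Optimal Exponential Rates for Ordinal Optimization of Heavy-tailed Systems with a Random Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the unique best among $d$ heavy-tailed systems when no moment bounds are known. We let the budget be a stopping time and determine the attainable exponential decay rates of the probability of false selection, per expected replication. An explicit elimination rule has a positive rate whenever the means are finite. If every gap is at least $s$ times the $L^p$ norm of the corresponding score difference, with $1<p<\infty$, its rate is at least $s^{2p/(p-1)}/d$. This order in $s$ is optimal among policies that have a positive rate for all finite-mean systems. If a positive rate is required only for systems with some moment of order above one, the optimal order for $p\le2$ is larger by exactly a factor $\log(1/s)$. For these systems we also find the exact optimal rate function of every upper semicontinuous, distribution-dependent allocation.

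## 1 INTRODUCTION

Suppose that $d\ge2$ systems can be simulated independently. The $k$-th replication of system $i$ returns a score $X_{i,k}$, whose law $P_i$ is unknown and has a finite mean $\mu_i$. One mean is strictly smaller than the others, and we wish to identify it with a small probability of false selection (PFS).

For light-tailed scores, the PFS decays exponentially in the budget (Dai 1996). Glynn and Juneja (2004) computed the rate of any static allocation. Broadie, Han and Zeevi (2007) and Blanchet, Liu and Zwart (2008) took up the heavy-tailed case. The latter obtained sharp asymptotics for the comparison of sample means under regular variation. One large score causes the false selection, and the PFS decays polynomially. Their motivation was to find optimal policies that can be implemented without detailed knowledge of the distributions.

Later work showed that better estimators alone do not restore exponential decay. Kagrecha, Nair and Jagannathan (2022) considered policies with a deterministic budget $n$ that are consistent whenever some moment of order above one is finite. They obtained a PFS of order $\exp(-cn^{1-\varepsilon})$. They also proved, for two systems, that the exponential rate must be zero when the better system has a regularly varying tail. Glynn and Juneja (2018) showed that a confidence level valid for all distributions requires an infinite expected budget. Exponential rates are available when a moment bound is supplied; see that paper, Bubeck, Cesa-Bianchi and Lugosi (2013), and Agrawal, Juneja and Glynn (2020).

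We supply no such bound. Instead, the policy decides when to stop, and we measure its performance by the limit of
$$
\frac{-\log \mathrm{PFS}}{\text{expected number of replications}}.
$$
This is a classical criterion for sequential tests (Berk 1976), and for a deterministic budget it is the usual large deviations rate. Our policies have a parameter $n$, and their expected cost is $O(n)$. Both the constant in the cost and the exponent of the PFS depend on the systems, so there is no conflict with the negative results above. We obtain three main results.

First, we analyze a simple rule: eliminate a system once its cumulative deficit against another exceeds the sum of the $n$ largest absolute differences between their scores. A large jump then prolongs the comparison but cannot decide it. Assuming only finite means, we prove an exponential bound on the PFS for every $n$. For two systems we find the exact rate (Theorem 3).

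Second, we give the heavy-tailed counterpart of the Glynn–Juneja formula, for systems with some moment of order above one (Theorem 4). Allow system $i$ about $na_i(Q)$ replications on average when the true laws are $Q$, where $a$ is positive and upper semicontinuous. The best exponent of the PFS at $P$ is then
$$
\inf_Q\sum_i a_i(Q)D(Q_i\|P_i),
$$
where $D$ is relative entropy and $Q$ has a different best system from $P$. A single policy attains this exponent at every $P$ in the class.

Third, we find the price of not knowing the tails (Theorem 5). Suppose that every gap is at least $s$ times the $L^p$ norm of the corresponding score difference, and put $\kappa=p/(p-1)$. For $1<p\le2$, fixed $d$ and $s\downarrow0$, the worst-case rates are as follows.

| Setting | Order of the rate |
|---|---|
| $p$ and $s$ known (median of means, for comparison) | $s^{\kappa}$ |
| Best policy with a positive rate whenever some moment above one is finite | $s^{2\kappa}\log(1/s)$ |
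| Best policy with a positive rate whenever the means are finite | $s^{2\kappa}$ |

The last line holds for all $1<p<\infty$, and the elimination rule attains it for all these $p$ at once.

Several of our tools come from earlier work. Elimination by cumulative differences goes back to Paulson (1964). Shao (1997) showed that normalizing by the data gives exponential bounds without moment conditions, and Van Parys and Zwart (2025) obtained optimal one-sided bounds for nonnegative heavy-tailed data. The variational expression above appears in the minimax analysis of Komiyama, Tsuchiya and Honda (2022), for parametric models with a deterministic budget. Testing by weak neighborhoods is an idea of Zeitouni and Gutman (1991). Our converse adds a small mass far out in the tail, as do Glynn and Juneja (2018) and Kagrecha et al. (2022), but it uses the change of measure in both directions.

Section 2 sets up the problem and proves the basic converse estimate. Section 3 treats a random walk that must overcome its own largest jumps. Section 4 contains the main theorems, and Section 5 specializes to regularly varying systems with a small gap.

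## 2 ORDINAL OPTIMIZATION WITH A RANDOM BUDGET

Let $\mathcal P$ be the set of *instances* $P=(P_1,\dots,P_d)$ with finite means and a unique best system $b(P)$. Let $\mathcal P_+\subset\mathcal P$ consist of those for which all scores have a finite moment of some order greater than one. We write $X_i$ for a generic score of system $i$.

A *policy* specifies, for each $n\ge1$, an adaptive sampling rule, a stopping time $\tau\ge1$ and a selection. System $i$ receives $N_i$ replications, so $\tau=\sum_iN_i$. The policy is *consistent at $P$* if $E_P\tau<\infty$ for every $n$ and $\mathrm{PFS}_n(P)\to0$. In that case its *rate* is
$$
R(P)=\liminf_{n\to\infty}\frac{-\log \mathrm{PFS}_n(P)}{E_P\tau},
$$
and otherwise we set $R(P)=0$.

For $1<p<\infty$ we always write $\kappa=p/(p-1)$. With $b=b(P)$, define
$$
s_p(P)=\min_{j\ne b}\frac{\mu_j-\mu_b}{\|X_j-X_b\|_p},
\qquad
R_p(s)=\inf\{R(P):s_p(P)\ge s\},\quad 0<s\le1 .
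$$

We use a standard change of measure inequality (see Kaufmann, Cappé and Garivier 2016). Suppose that $b(Q)\ne b(P)$, that all $D(Q_i\|P_i)$ are finite, and that the policy is consistent at $Q$. Then
$$
(1-o(1))\log\frac1{\mathrm{PFS}_n(P)}\le\sum_iE_QN_i\,D(Q_i\|P_i)+\log2. \tag{1}
$$
Indeed, by Wald's identity the sum is the expected log-likelihood ratio under $Q$. Let $B$ be the event that $b(Q)$ is selected. Jensen's inequality on $B$ and on its complement bounds this expectation below by $Q(B)\log(1/P(B))-\log2$. Finally, $Q(B)\to1$ and $P(B)\le\mathrm{PFS}_n(P)$.

The next lemma shows that a positive rate at one heavy-tailed instance limits the rate elsewhere. Suppose that jumps of size $x$ occur with frequency about $1/x$ and reverse the ranking. To rule out a heavy-tailed accident, the policy must then use nearly order $nx$ replications. With probability $e^{-O(n/x)}$, however, it sees none of these jumps and stops early with the wrong answer. The rate is therefore about $x^{-2}$ at best.

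**Lemma 1** *Let $P\in\mathcal P$ satisfy $\mu_1<\mu_2$, $\mu_j\ge\mu_2+g$ for $j\ge3$, and $E|X_i|\le A$ for all $i$, where $0<g\le1\le A$. Let a policy have $R(P)>0$, and let $1<p<\infty$. There are $c>0$, depending only on $p,A,g$, and $C<\infty$ such that*
$$
R_p(cx^{-1/\kappa})\le\frac{C}{x^2}\log\Big(1+\frac{3A}{xP_1((x,2x])}\Big)
$$
*for all sufficiently large $x$ with $P_1((x,2x])>0$.*

**Proof.** Put $W=(x,2x]$, $w=P_1(W)$, $\varepsilon=3A/x$ and $\omega(y)=\min\{1,(x/|y|)^p\}$. Let $G_i$ be the law whose density with respect to $P_i$ is proportional to $\omega$. Markov's inequality gives $\int\omega\,dP_i\ge1-A/x$ and $w\le A/x$. Define
$$
Q_1=(1-\varepsilon)G_1+\varepsilon P_1(\cdot\mid W),\qquad Q_j=G_j\quad(j\ge2).
$$

As $x\to\infty$, the mean of $G_i$ tends to $\mu_i$. The mean of $Q_1$ is at least $\mu_1+3A-o(1)\ge\mu_2+A-o(1)$. Hence, for large $x$, system 2 is best under $Q$ and all gaps are at least $g/2$. Since $|y|^p\omega(y)\le x^{p-1}|y|$, all $p$-th absolute moments under $Q$ are at most $(2+3\cdot2^p)Ax^{p-1}$. Thus $s_p(Q)\ge cx^{-1/\kappa}$.

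From $dQ_i/dP_i\ge(1-\varepsilon)\omega$ and $-\log\omega(y)\le p|y|/x$ we get
$$
D(P_i\|Q_i)\le D':=(6+p)A/x .
$$
In the other direction, $D(Q_j\|P_j)\le2A/x$ for $j\ge2$. Also $dQ_1/dP_1\le1+(\varepsilon/w)1_W$, so $D(Q_1\|P_1)\le(w+\varepsilon)\log(1+\varepsilon/w)$. Therefore, for all $i$,
$$
D(Q_i\|P_i)\le D'':=2\varepsilon\log(1+\varepsilon/w).
$$

If the policy is not consistent at $Q$, then $R(Q)=0$. Otherwise, apply (1) in both directions and multiply:
$$
\limsup_{n\to\infty}\frac{-\log\mathrm{PFS}_n(P)}{E_P\tau}\cdot\frac{-\log\mathrm{PFS}_n(Q)}{E_Q\tau}\le D'D''.
$$
In either case $R(Q)\le D'D''/\min\{1,R(P)\}$. ∎

## 3 BASIC RESULTS FOR RANDOM WALKS AND THEIR LARGEST JUMPS

Let $Y,Y_1,Y_2,\dots$ be iid and integrable with mean $\Delta>0$, and put $S_m=Y_1+\dots+Y_m$. Let $M_n(m)$ be the sum of the $n$ largest of $|Y_1|,\dots,|Y_m|$, or of all of them if $m\le n$. We use the elementary identity (see Rockafellar and Uryasev 2000)
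$$
M_n(m)=\min_{u\ge0}\Big\{nu+\sum_{k\le m}(|Y_k|-u)^+\Big\}. \tag{2}
$$
For $m\ge n$, the minimum is attained at the $n$-th largest absolute value. Define
$$
T^+=\inf\{m:S_m>M_n(m)\},\qquad T^-=\inf\{m:S_m<-M_n(m)\}.
$$
Both times exceed $n$.

Two constants govern these times. With $\pi(v)=E(|Y|-v)^+$, the first is
$$
q=\sup_{v>0}q_v,\qquad q_v=\frac{\Delta-\pi(v)}v.
$$
It is positive because $\pi(v)\to0$, and at most one because $Y-(|Y|-v)^+\le v$. Informally, $q$ is the fraction of largest absolute outcomes that adds up to the drift. The second is
$$
\theta=\inf_{u>0}\theta_u,\qquad \theta_u=\sup\{\lambda\ge0:\varphi_u(\lambda)\le1\},
$$
where
$$
\varphi_u(\lambda)=Ee^{-\lambda z_u(Y)},\qquad z_u(y)=\frac{y+(|y|-u)^+}{u}\ge\max\{y/u,-1\}.
$$

**Lemma 2** *The following statements hold.*

*(i) $ET^+\le(n+1)/q$, and $T^+/n\to1/q$ in $L^1$.*

*(ii) For all $n\ge1$ and $0<t<q$,*
$$
P(T^-<\infty)\le\frac{(1-t)^n}{t(q-t)}.
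$$

*(iii) Both $-n^{-1}\log P(T^-<\infty)$ and $-n^{-1}\log P(T^-<T^+)$ tend to $\theta$, and $\theta\ge-\log(1-q)\ge q$.*

*(iv) $q\ge(\Delta/\|Y\|_p)^\kappa$ for all $1<p<\infty$.*

**Proof.** (i) Take $v$ with $q_v>0$. The variables $(Y_k-(|Y_k|-v)^+)/v$ are at most one and have mean $q_v$. By (2), $T^+$ is no later than the first time their sum exceeds $n$. Wald's identity gives $ET^+\le(n+1)/q_v$, and we optimize over $v$.

Given this bound, $L^1$ convergence follows once we show that $P(T^+\le xn)\to0$ for $x<1/q$. We may assume $x>1$. Fix $t\in(q,1/x)$. Randomizing if necessary, choose $v\ge0$ and independent events $B_k$ of probability $t$ with
$$
\{|Y_k|>v\}\subset B_k\subset\{|Y_k|\ge v\},
$$
such that the variables $\xi_k=Y_k-|Y_k|1_{B_k}$ are iid. If $v>0$, then $E\xi_k=(q_v-t)v<0$. If $v=0$, then $\xi_k\le0$.

With probability tending to one, therefore, $\sum_{k\le m}\xi_k\le0$ for all $m>n$, and at most $n$ of the events $B_k$ with $k\le xn$ occur. On this event $S_m\le\sum_{k\le m}|Y_k|1_{B_k}\le M_n(m)$ for $n<m\le xn$, so $T^+>xn$.

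(ii) Take $v$ with $q_v>t$. We claim that, for all $u>0$ and all real $y$,
$$
(1-t)^{\max\{y/u,-1\}}\le1-\frac{t\,(\min\{y,v\}-tv)}{(1-t)(u+tv)}.
$$
There is equality at $y=-u$. At $y=v$ the right side is $(1+tv/u)^{-1}\ge e^{-tv/u}\ge(1-t)^{v/u}$. Convexity covers $[-u,v]$, and monotonicity covers the two remaining half-lines.

Put $\psi(u)=E(1-t)^{\max\{Y/u,-1\}}$. Since $E\min\{Y,v\}\ge q_vv$, we obtain
$$
1-\psi(u)\ge\frac{t(q_v-t)v}{(1-t)(u+tv)},\qquad EY^-\le(1-q_v)v. \tag{3}
$$

Suppose that $T^-=m$. Then more than $n$ of $Y_1,\dots,Y_m$ are negative. Let $u=Y_k^->0$ be the $n$-th largest negative part. The $n$ largest negative parts sum to $nu+\sum_{l\le m}(Y_l^--u)^+\le M_n(m)$. Hence $\sum_{l\le m}\max\{Y_l/u,-1\}<-n$. Removing the $k$-th term gives
$$
\sum_{l\le m,\ l\ne k}\max\{Y_l/u,-1\}<-(n-1). \tag{4}
$$

Now fix $k$ and condition on $Y_k=-u<0$. The other increments remain iid. Raising $1-t$ to the partial sums in (4) gives a nonnegative supermartingale, whose mean after $k-1$ terms is $\psi(u)^{k-1}$. By the maximal inequality, (4) holds for some $m\ge k$ with probability at most $(1-t)^{n-1}\psi(u)^{k-1}$. Summing over $k$ and using (3),
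$$
P(T^-<\infty)\le(1-t)^{n-1}E\Big[\frac{1_{\{Y<0\}}}{1-\psi(Y^-)}\Big]
\le\frac{(1-t)^n(EY^-+tv)}{t(q_v-t)v}\le\frac{(1-t)^n}{t(q_v-t)}.
$$
Let $q_v$ approach $q$.

(iii) By (3), $\varphi_u(-\log(1-t))\le\psi(u)\le1$ for all $u>0$ and $t<q$. Thus $\theta\ge-\log(1-q)$. If $Y\ge0$ almost surely, then $\theta=\infty$ and $T^-=\infty$. So assume $P(Y<0)>0$.

For the upper bound on the probabilities, fix $0<\lambda<\lambda'<\theta$. Choose $t<q$ with $-\log(1-t)<\lambda$, and $v$ with $q_v>t$. Convexity of $\varphi_u$, the inequality $\varphi_u(\lambda')\le1$, and (3) give $1-\varphi_u(\lambda)\ge c/(u+tv)$, with $c>0$ independent of $u$.

If $T^-=m$ and $u=|Y_k|>0$ is the $n$-th largest absolute value, then (2) gives $\sum_{l\le m,\,l\ne k}z_u(Y_l)<-(n-1)$. The argument of (ii) now yields
$$
P(T^-<\infty)\le e^{-\lambda(n-1)}(E|Y|+tv)/c.
$$

For the lower bound, fix $u$. We have $0<\theta_u<\infty$ and $\varphi_u(\theta_u)=1$. Under $\tilde P$, let the increments have the bounded density $e^{-\theta_uz_u}$ with respect to their original law. Then $\tilde Ez_u(Y)=-\varphi_u'(\theta_u)<0$, and hence $\tilde EY<0$.

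Let $\nu$ be the first time that $\sum_{k\le m}z_u(Y_k)<-n$. It is finite under $\tilde P$, and $T^-\le\nu$ by (2). The sum at time $\nu$ is at least $-n-1$. Thus
$$
P(T^-<T^+)\ge P(\nu<T^+)\ge e^{-\theta_u(n+1)}\tilde P(T^+=\infty).
$$
The last probability tends to one by (ii), applied to $-Y$ under $\tilde P$. Optimizing over $\lambda$ and $u$ proves (iii).

(iv) Assume $\|Y\|_p<\infty$. Use $(y-v)^+\le(p-1)^{p-1}p^{-p}y^p/v^{p-1}$ for $y\ge0$, with $v=\kappa^{-1}(\|Y\|_p^p/\Delta)^{1/(p-1)}$. Then $\pi(v)\le\Delta/p$, and so $q_v\ge(\Delta/\|Y\|_p)^\kappa$. ∎

## 4 ANALYSIS OF PROBABILITY OF FALSE SELECTION

Say that system $i$ *beats* system $j$ at round $m$ if
$$
\sum_{k\le m}(X_{j,k}-X_{i,k})>\text{the sum of the $n$ largest of }|X_{j,k}-X_{i,k}|,\ k\le m .
$$
The *elimination rule* with parameter $n$ starts with all systems active and proceeds as follows.

1. In each round, simulate every active system once. Discard those beaten by another active system. If only one remains, stop and select it.
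2. If no selection has been made by round $n^2$, bring all $d$ systems up to $n^2$ replications. Continue with all of them until some system has beaten each of the others, possibly at different rounds. Select such a system.

An active system with the smallest sample mean is never discarded. The second step only protects the expected cost against ties among inferior systems after a wrong elimination.

**Theorem 3** *Let $P\in\mathcal P$, labeled so that $b(P)=1$. Let $q^{(j)}$ and $\theta^{(j)}$ be the constants of Section 3 for $Y=X_j-X_1$, and put $q_*=q_*(P)=\min_{j\ge2}q^{(j)}$. For all $n\ge1$ and $0<t<q_*$, the elimination rule satisfies*
$$
\mathrm{PFS}_n(P)\le\frac{(d-1)(1-t)^n}{t(q_*-t)}.
$$
*Moreover, $\limsup EN_1/n\le1/q_*$ and $\limsup EN_j/n\le1/q^{(j)}$ for $j\ge2$, and*
$$
R(P)\ge\frac{\min_{j\ge2}\theta^{(j)}}{1/q_*+\sum_{j\ge2}1/q^{(j)}}\ge\frac{q_*^2}{d}>0 .
$$
*For $d=2$ we have exactly $R(P)=q^{(2)}\theta^{(2)}/2$.*

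**Proof.** Let $T_j^\pm$ be the passage times for $X_j-X_1$, defined on the full sequences of scores. Put $T=\max_jT_j^+$ and $F=\bigcup_j\{T_j^-<\infty\}$. Outside $F$, system 1 is never beaten and is therefore selected. Thus $\mathrm{PFS}_n\le P(F)$, which Lemma 2(ii) and (iii) control.

We always have $N_i\le\max\{n^2,T\}$. On $F^c\cap\{T\le n^2\}$ we have $N_1\le T$ and $N_j\le T_j^+$. The complementary event contributes at most
$$
n^2P(F)+E[T;T>n^2]
$$
to each $EN_i$. This is $o(n)$, because $P(F)$ is exponentially small and $T/n\to1/q_*$ in $L^1$. The bounds on the costs and on $R(P)$ follow.

If $d=2$, then $\tau=2\min\{T_2^+,T_2^-\}$, so $E\tau/n\to2/q^{(2)}$. Also $\mathrm{PFS}_n=P(T_2^-<T_2^+)$, and Lemma 2(iii) applies. ∎

We next consider general policies. Equip $\mathcal P_+$ with the topology of coordinatewise Wasserstein convergence, that is, weak convergence together with convergence of first absolute moments. An *allocation profile* is a map $a:\mathcal P_+\to(0,\infty)^d$ with upper semicontinuous coordinates. A policy *obeys* $a$ if it is consistent at every $Q\in\mathcal P_+$ and
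$$
\limsup_{n\to\infty}E_QN_i/n\le a_i(Q)\qquad\text{for all }i\text{ and all }Q\in\mathcal P_+ .
$$
Define
$$
I_a(P)=\inf\Big\{\sum_ia_i(Q)D(Q_i\|P_i):\ Q\in\mathcal P_+,\ b(Q)\ne b(P)\Big\}.
$$

**Theorem 4** *Let $a$ be an allocation profile. Every policy that obeys $a$ satisfies*
$$
\limsup_{n\to\infty}-\frac1n\log\mathrm{PFS}_n(P)\le I_a(P)\qquad\text{for all }P\in\mathcal P_+ .
$$
*There is a policy that obeys $a$ and for which $-n^{-1}\log\mathrm{PFS}_n(P)\to I_a(P)$ for all $P\in\mathcal P_+$.*

For constant $a$, this is the relative entropy form of the Glynn–Juneja rate. It vanishes, for example, if the means are distinct and the best system has a regularly varying right tail, since then $D''\to0$ in the proof of Lemma 1. A profile that grows along such alternatives can make it positive.

**Proof.** The first assertion follows from (1). For the second, identify laws with their distribution functions and metrize weak convergence by
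$$
\rho(F,G)=\tfrac12\int|F(x)-G(x)|e^{-|x|}dx .
$$
For vectors of laws, take the maximum over coordinates. If $\hat F_N$ is the empirical law of $N$ samples from $F$, and $\mathcal B$ is a closed $\rho$-ball, then
$$
P(\rho(\hat F_N,F)>\eta)\le2e^{-2N\eta^2},\qquad
P(\hat F_N\in\mathcal B)\le\exp\Big(-N\inf_{G\in\mathcal B}D(G\|F)\Big). \tag{5}
$$
The first bound follows from Massart (1990), since $\rho$ is at most the Kolmogorov distance. The second is the inequality of Csiszár (1984), which applies because $\mathcal B$ is closed under arbitrary mixtures.

*Step 1: a local bound, uniform in $P$.* Fix $Q\in\mathcal P_+$ and an integer $\ell\ge1$. We claim that there is $\delta>0$ such that
$$
\sum_ia_i(Q)D(G_i\|P_i)\ge\min\{I_a(P),\ell\}-1/\ell \tag{6}
$$
for every vector of laws $G$ with $\rho(G,Q)\le\delta$ and every $P\in\mathcal P_+$ with $b(P)\ne b(Q)$.

Otherwise there are $G^k\to Q$ weakly and $P^k$ violating (6). In particular, the entropies $D(G_i^k\|P_i^k)$ are bounded. Let $Q_i^k$ be $G_i^k$ conditioned on $[-x_k,x_k]$. Choose $x_k\to\infty$ so slowly that $Q^k\to Q$ in the Wasserstein sense and $r_{ik}:=G_i^k([-x_k,x_k])\to1$. Splitting the entropy over this interval and its complement gives
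$$
D(G_i^k\|P_i^k)\ge r_{ik}D(Q_i^k\|P_i^k)+r_{ik}\log r_{ik}+(1-r_{ik})\log(1-r_{ik}).
$$
For large $k$ we have $Q^k\in\mathcal P_+$ and $b(Q^k)=b(Q)$. By upper semicontinuity,
$$
I_a(P^k)\le\sum_ia_i(Q^k)D(Q_i^k\|P_i^k)\le\sum_ia_i(Q)D(G_i^k\|P_i^k)+o(1).
$$
This contradicts the violation of (6).

*Step 2: the policy.* By Baire's theorem on semicontinuous functions, there are continuous profiles $a^\ell$ decreasing pointwise to $a$. Note that $I_{a^\ell}\ge I_a$.

Let $K_\ell$ consist of the instances with $\max_i\|X_i\|_{1+1/\ell}\le\ell$ and all gaps to the best system at least $1/\ell$. These sets increase to $\mathcal P_+$. By uniform integrability, each is compact, and weak and Wasserstein convergence agree on it.

We can therefore find $Q^1,\dots,Q^J\in K_\ell$ and radii $\eta_1,\dots,\eta_J>0$ with the following properties.

- The $\rho$-balls of radius $\eta_j$ around $Q^j$ cover $K_\ell$.
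- Inequality (6) holds for the profile $a^\ell$ at $Q^j$, with $\delta=3\eta_j$.
- If $Q\in K_\ell$ and $\rho(Q,Q^j)\le3\eta_j$, then $b(Q)=b(Q^j)$ and $a_i^\ell(Q^j)\le a_i^\ell(Q)+1/\ell$ for all $i$.

The policy takes a pilot sample of size $\lceil n/\ell\rceil$ from each system. It finds the first $j$ for which the pilot empirical laws lie within $2\eta_j$ of $Q^j$. It then takes a fresh main sample of size $\lceil na_i^\ell(Q^j)\rceil$ from system $i$. If the main empirical laws lie within $3\eta_j$ of $Q^j$, it selects $b(Q^j)$. If either check fails, it runs the elimination rule with parameter $n^2$ on fresh data.

Put $\eta=\min_j\eta_j$. Let $H$ be the event that some pilot or main empirical law is more than $\eta/2$ from its true law. By (5), $P(H)\le4de^{-c_\ell n}$, where $c_\ell>0$ does not depend on $P$. Let $\ell=\ell(n)\to\infty$ so slowly that, for large $n$, this bound is at most $n^{-2}$ and all main sample sizes are at most $n^2$.

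*Step 3: cost and error.* Fix $P\in\mathcal P_+$, so that $P\in K_{\ell(n)}$ for large $n$. Outside $H$, the triangle inequality shows that an index $j$ is found, that $\rho(P,Q^j)\le2\eta_j+\eta/2$, and that the second check succeeds. The selection is then correct, and
$$
N_i\le n\big(a_i^\ell(P)+2/\ell\big)+2 .
$$
The elimination rule, if it is called, has conditional expected cost $O(n^2)$ by Theorem 3. Hence $H$ contributes $O(1)$ to $E_PN_i$, and the policy obeys $a$.

Finally, condition on a pilot sample that gives an index $j$ with $b(Q^j)\ne b(P)$. By independence, (5) and (6), the second check succeeds with probability at most
$$
\exp\big(-n(\min\{I_a(P),\ell\}-1/\ell)\big).
$$
The elimination rule adds an error probability of at most $e^{-c(P)n^2}$ for large $n$. Therefore $\liminf-n^{-1}\log\mathrm{PFS}_n(P)\ge I_a(P)$. ∎

We can now determine the optimal worst-case rates.

**Theorem 5** *Fix $d\ge2$. The constants in the $O(\cdot)$ bounds below may depend on the policy and on $p$.*

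*(a) The elimination rule has a positive rate on all of $\mathcal P$, and*
$$
R_p(s)\ge s^{2\kappa}/d\qquad(1<p<\infty,\ 0<s\le1).
$$
*Conversely, every policy with a positive rate on all of $\mathcal P$ has $R_p(s)=O(s^{2\kappa})$ as $s\downarrow0$, for each $1<p<\infty$.*

*(b) There is a policy with a positive rate on all of $\mathcal P_+$ such that, with constants $c_p>0$,*
$$
R_p(s)\ge c_p\,s^{2\kappa}\log(1+1/s)/d\qquad(1<p\le2,\ 0<s\le1).
$$
*Conversely, suppose that a policy has a positive rate at even one instance with distinct means whose best system has a regularly varying right tail. Then $R_p(s)=O(s^{2\kappa}\log(1/s))$ as $s\downarrow0$, for each $1<p<\infty$.*

**Proof.** (a) The first assertion follows from Theorem 3 and Lemma 2(iv).

For the converse, let $c$ be the constant of Lemma 1 for $A=d$ and $g=1$. If the claim fails, there are $1\le x_1<x_2<\cdots$ tending to infinity with
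$$
x_k^2R_p(cx_k^{-1/\kappa})\ge k^2 .
$$
Let $P_1$ put mass $2^{-k}/(8x_k)$ at $2x_k$ for each $k\ge1$, and the remaining mass at $-1$. Its mean is negative and $E|X_1|\le5/4$. Let system $j\ge2$ have the constant score $j-2$. By assumption $R(P)>0$. Lemma 1 then gives $k^2\le C\log(1+24d\,2^k)$ for large $k$, a contradiction.

(b) Under regular variation with index $-\alpha$ we have $P_1((x,2x])=x^{-\alpha+o(1)}$, so the converse follows from Lemma 1.

For the first assertion, use the increasing function $h(r)=r\log(1+1/r)$ and set
$$
a_i(Q)=1/h(q_*(Q))\qquad\text{for all }i.
$$
The best system is locally constant, and each $q^{(j)}$ is locally a supremum of continuous functions. Thus $q_*$ is lower semicontinuous, and $a$ is an allocation profile. We bound $I_a(P)$ from below when $s_p(P)\ge s$.

Label the systems so that $b(P)=1$, and let $Q\in\mathcal P_+$ have $b(Q)=j\ne1$. Put $Y=X_j-X_1$. Under $P$, let $\Delta=E_PY$ and $\varepsilon=(\Delta/\|Y\|_p)^\kappa\ge s^\kappa$. Take $0<r<q_*(Q)$. By the definition of $q$ for $-Y$ under $Q$, there is $v>0$ with $E_Qz_v(Y)\le-r$. Hence $Z=\max\{Y/v,-1\}$ satisfies $E_QZ\le-r$.

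For $1<p\le2$, $\lambda>0$ and $x\ge-\lambda$, we have $e^{-x}-1+x\le e^\lambda|x|^p$. This is checked separately on $|x|\le1$, $x>1$ and $x<-1$. Put $w=\varepsilon v/\Delta$. Then $E_PZ\ge\varepsilon/w$ and $E_P|Z|^p\le\varepsilon/w^p$, so
$$
\log E_Pe^{-\lambda Z}\le-\frac{\varepsilon\lambda}{w}\Big(1-e^\lambda(\lambda/w)^{p-1}\Big).
$$
Choose $\lambda=c\log(1+w)$, where $c=\min\{(p-1)/2,\,2^{-1/(p-1)}\}$. Since $\log(1+w)\le w/\sqrt{1+w}$, the factor in parentheses is at least $1/2$. The variational inequality for relative entropy gives
$$
D(Q_1\|P_1)+D(Q_j\|P_j)\ge-\lambda E_QZ-\log E_Pe^{-\lambda Z}\ge c\log(1+w)\Big(r+\frac{\varepsilon}{2w}\Big).
$$

The last expression is at least $(c/2)\,r\log(1+\varepsilon/r)$. For $w\ge\varepsilon/r$, use its first term. For $w<\varepsilon/r$, use its second term and the fact that $\log(1+w)/w$ decreases. By concavity, $r\log(1+\varepsilon/r)\ge\varepsilon h(r)$. Letting $r\uparrow q_*(Q)$, we conclude that $I_a(P)\ge cs^\kappa/2$.

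Lemma 2(iv) gives $\sum_ia_i(P)\le d/h(s^\kappa)$. The policy of Theorem 4 therefore has
$$
R(P)\ge\frac{c}{2d}\,s^{2\kappa}\log(1+s^{-\kappa}).
$$
This policy does not depend on $p$, and every $P\in\mathcal P_+$ has $s_p(P)>0$ for some $p\in(1,2]$. ∎

## 5 REGULARLY VARYING SYSTEMS WITH A SMALL GAP

The worst instances in Theorem 5 are those in which rare scores decide the ranking. When the noise is fixed and regularly varying and only the gap shrinks, the squaring does not occur.

**Corollary 6** *Let $d=2$ and $X_2-X_1=Y_0+\Delta$, where $EY_0=0$ and $P(|Y_0|>x)$ is regularly varying with index $-\alpha$. Put $\gamma=1/(\alpha-1)$, and let $R(\Delta)$ be the rate of the elimination rule. If $\alpha>2$ and $\sigma^2=EY_0^2$, then, as $\Delta\downarrow0$,*
$$
R(\Delta)\sim\frac{1}{(1-\gamma)^{1-\gamma}(1+\gamma)^{1+\gamma}}\,\frac{\Delta^2}{\sigma^2}.
$$
*If $1<\alpha<2$, then $R(\Delta)=\Delta^{\alpha/(\alpha-1)+o(1)}$.*

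**Proof.** By Theorem 3, $R(\Delta)=q\theta/2$. Write $\pi_\Delta(u)=E(|Y_0+\Delta|-u)^+$, so that $\pi_0(u+\Delta)\le\pi_\Delta(u)\le\pi_0(u-\Delta)$. By Karamata's theorem (Bingham, Goldie and Teugels 1987), $\pi_0(u)\sim\gamma uP(|Y_0|>u)$.

Let $\beta$ solve $\pi_0(\beta)=\Delta$. Then $\beta=\Delta^{-\gamma+o(1)}$, and $\pi_\Delta(x\beta)/\Delta\to x^{1-\alpha}$ locally uniformly in $x>0$. For small $\Delta$ we have $q_v<0$ when $v\le\beta/2$, and always $q_v\le\Delta/v$. Thus
$$
q\sim\frac\Delta\beta\max_{x>0}(x^{-1}-x^{-\alpha})=\frac\Delta\beta\,\frac{\alpha^{-\gamma}}{1+\gamma}. \tag{7}
$$

Since $z_u$ is nondecreasing, $\theta_u$ is nondecreasing in $\Delta$. We first bound it from below at $\Delta=0$. For $L\ge1$ put $V=\min\{z_u(Y_0),L\}$. The inequality $e^{-x}\le1-x+x^2$ for $x\ge-1$ gives $\theta_u\ge\min\{1,EV/EV^2\}$. Also,
$$
EV\ge LP(Y_0>Lu)-1,\qquad EV\ge\frac{\pi_0(u)-2\pi_0(Lu/2)}u,\qquad EV^2\le E\min\Big\{\frac{4Y_0^2}{u^2},L^2\Big\}.
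$$
Use the first bound near $u=0$ and the second on compact subsets of $(0,\infty)$, each with a large fixed $L$. This shows that $\theta_u$ is bounded away from zero on every interval $(0,u_0]$.

Let $\alpha<2$, and fix a large $L$. By Karamata's theorem, the second and third bounds are both of order $P(|Y_0|>u)$ as $u\to\infty$. So $\theta$ stays bounded away from zero. It also stays bounded above, by monotonicity in $\Delta$ and because $P(Y_0+\Delta<0)>0$ for small $\Delta$. The claim now follows from (7).

Let $\alpha>2$. Since $|uz_u(y)|\le2|y|$, dominated convergence gives
$$
\varphi_u(\lambda)=1-\frac{\lambda(\Delta+\pi_\Delta(u))}{u}+\frac{\lambda^2\sigma^2}{2u^2}(1+o(1))
$$
as $u\to\infty$ and $\Delta\downarrow0$, uniformly in $0<\lambda\le1$. Hence
$$
\min\{\theta_u,1\}\sim\min\{2u(\Delta+\pi_\Delta(u))/\sigma^2,1\}.
$$
At $u=\beta$ this is of order $\beta\Delta\to0$, so bounded values of $u$ do not affect $\inf_u\theta_u$. For a large fixed $u_0$, Potter's bounds give $u\pi_\Delta(u)\ge c\beta\Delta(\beta/u)^{(\alpha-2)/2}$ on $[u_0,\beta]$. Together with the term $u\Delta$, this confines the infimum to $u=x\beta$ with $x$ in a compact subset of $(0,\infty)$. Therefore
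$$
\theta\sim\frac{2\beta\Delta}{\sigma^2}\min_{x>0}(x+x^{2-\alpha})=\frac{2\beta\Delta}{\sigma^2}\,\frac{(\alpha-2)^\gamma}{1-\gamma}.
$$
Combine this with (7) and use $(\alpha-2)/\alpha=(1-\gamma)/(1+\gamma)$. ∎

For $\alpha>2$, the constant multiplying $\Delta^2/\sigma^2$ lies strictly between $1/4$ and $1$. Two Gaussian systems with the same variances, sharing a deterministic budget equally, have rate $\Delta^2/(4\sigma^2)$. For small gaps, the elimination rule exceeds that rate despite the heavy tails.

**Example 7** *Take the Student noises used by Blanchet, Liu and Zwart (2008), with a variable gap: $X_1=T$ and $X_2=\Delta+2T'$, where $T$ and $T'$ are independent and have three degrees of freedom. Under any proportional static allocation of $n$ replications, comparing sample means gives a PFS of order $n^{-2}$. Here $\alpha=3$ and $\sigma^2=15$. Under the elimination rule, the PFS is exponentially small in the expected budget for every $\Delta>0$, and $R(\Delta)\sim4\Delta^2/(45\sqrt3)$ as $\Delta\downarrow0$.*

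## REFERENCES

Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *Proceedings of Algorithmic Learning Theory*. arXiv:1908.09094.

Berk, R. H. (1976). Asymptotic efficiencies of sequential tests. *Annals of Statistics*, 4, 891–911.

Bingham, N., Goldie, C., and Teugels, J. (1987). *Regular Variation*. Cambridge University Press.

Blanchet, J., Liu, J., and Zwart, B. (2008). Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489–494.

Broadie, M., Han, M., and Zeevi, A. (2007). Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59, 7711–7717.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 768–793.

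Dai, L. (1996). Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems. *Journal of Optimization Theory and Applications*, 91, 363–388.

Glynn, P., and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Glynn, P., and Juneja, S. (2018). Selecting the best system and multi-armed bandits. arXiv:1507.04564.

Kagrecha, A., Nair, J., and Jagannathan, K. (2022). Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory*, 68. arXiv:2008.13629.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 1–42.

Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems*, 35.

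Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Paulson, E. (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35, 174–180.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–41.

Shao, Q.-M. (1997). Self-normalized large deviations. *Annals of Probability*, 25, 285–328.

Van Parys, B., and Zwart, B. (2025). Robust mean estimation for optimization: the impact of heavy tails. arXiv:2503.21421.

Zeitouni, O., and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Transactions on Information Theory*, 37, 285–290.
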